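# A Short Proof of the Lipschitz Kernel Bound for Log-Concave State Space Models, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered stochastic gradients for state space models (SSMs) are accurate when the smoothing kernels contract. For log-concave SSMs, Aicher et al. (2023) state that the Lipschitz constants of these kernels are bounded by those of the filtered and prior kernels, and they argue through Caffarelli's contraction theorem. The statement cannot be proved in full, because it fails for a bivariate linear Gaussian model. We prove all of its inequalities for scalar Gaussian latent processes with arbitrary log-concave emissions. The proof takes about a page and rests on one elementary variance comparison. We also show that, apart from independent states, no other scalar log-concave latent process satisfies the inequalities for every log-concave emission. The contraction rates derived for the linear Gaussian and stochastic volatility models are recovered.

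## 1 Introduction

*State space models* (SSMs) describe a time series through a latent Markov chain. For long series, the score can be estimated from a short subsequence padded by a *buffer* of $B$ observations on each side. Under a Lipschitz condition on the gradient, Aicher et al. (2019) showed that the buffering error decays like $L_\theta^B$. Here $L_\theta<1$ bounds the Lipschitz constants of the *smoothing kernels*, which rarely have a closed form.

Aicher et al. (2023) address this with their Lipschitz Kernel Bound (their Theorem 3), which compares the smoothing kernels of a log-concave SSM with simpler kernels. We treat it as their main theorem. It is where log-concavity enters, whereas their other two theorems adapt and combine earlier error bounds.

In this work, we revisit that theorem. First, we prove all of its inequalities for scalar Gaussian latent processes. The proof needs neither of the two tools in the original argument, Caffarelli's theorem and Prékopa's theorem on log-concave marginals. Second, we show that **the theorem is false in its stated generality**, so our result necessarily falls short of the original statement. Third, we show that our hypotheses are necessary for scalar models with dependent states, and for vector autoregressions with a nonzero scalar coefficient.

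The ingredients are classical. The variance comparison is the crossing argument of Karlin and Novikoff (1963), applied to a log-concave density ratio as in Whitt (1985) and Yu (2010). Reducing a Wasserstein distance to a difference of means is standard for ordered distributions (see Ley et al., 2017). The closest work on SSMs is Whiteley (2021), who couples diffusions to prove contraction of forward smoothing kernels for linear Gaussian signals and log-concave likelihoods, in any dimension. Dolera and Mainini (2023) give related bounds for posterior kernels. Those are upper bounds, whereas comparing two kernels also requires a lower bound on the larger constant. We obtain both from an exact formula.

## 2 Background

### 2.1 Log-Concave State Space Models

Let $X_{0:T}$ be a Markov chain in $\mathbb R^d$ with conditionally independent observations $Y_{1:T}$. We fix the parameter $\theta$ and data with $0<p(y_{1:T})<\infty$, and write
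$$g_t(z)=p(y_t\mid X_t=z),\qquad g_0=1,\qquad \beta_t(z)=p(y_{t+1:T}\mid X_t=z).$$
These functions are taken to be finite. The model is *log-concave* if the density of $X_0$ and each $g_t$ are log-concave, and $p(x_t\mid x_{t-1})$ is jointly log-concave.

The *prior*, *filtered* and *smoothing* kernels are, respectively,
$$
\begin{aligned}
\overrightarrow\Psi^{(0)}_t&=p(x_t\mid x_{t-1}),&
\overrightarrow\Psi^{(1)}_t&=p(x_t\mid x_{t-1},y_t),&
\overrightarrow\Psi_t&=p(x_t\mid x_{t-1},y_{1:T}),\\
\overleftarrow\Psi^{(0)}_t&=p(x_t\mid x_{t+1}),&
\overleftarrow\Psi^{(1)}_t&=p(x_t\mid x_{t+1},y_t),&
\overleftarrow\Psi_t&=p(x_t\mid x_{t+1},y_{1:T}).
\end{aligned}
$$
Each is defined by Bayes' formula at every input where its normalizer is positive. For example, the forward kernels have densities proportional to $p(z\mid x)$, $p(z\mid x)g_t(z)$ and $p(z\mid x)g_t(z)\beta_t(z)$.

### 2.2 Lipschitz Constants of Kernels

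A *random map* for a kernel $\Psi$ is a random function $\psi$ with $\psi(x)\sim\Psi(x,\cdot)$ for each $x$. We use the constant of Aicher et al. (2019, 2023), optimized over the map:
$$\|\Psi\|_{Lip}=\inf_\psi\sup_{x\ne x'}\frac{\mathbb E|\psi(x)-\psi(x')|}{|x-x'|},$$
where $|\cdot|$ is the Euclidean norm. If $\mu(x)$ is the mean of $\Psi(x,\cdot)$, Jensen's inequality gives
$$\|\Psi\|_{Lip}\ \ge\ \sup_{x\neq x'}\frac{|\mu(x)-\mu(x')|}{|x-x'|}.\tag{1}$$
Equality holds if $d=1$ and the quantiles of $\Psi(x,\cdot)$ are all nondecreasing, or all nonincreasing, in $x$. To see this, let $\psi(x)$ be the quantile at a common uniform level. Then $\psi(x)-\psi(x')$ has a fixed sign.

The Lipschitz Kernel Bound asserts that every log-concave SSM satisfies
$$
\begin{aligned}
\|\overrightarrow\Psi_t\|_{Lip}&\le\|\overrightarrow\Psi^{(1)}_t\|_{Lip}\le\|\overrightarrow\Psi^{(0)}_t\|_{Lip},\\
\|\overleftarrow\Psi_t\|_{Lip}&\le\|\overleftarrow\Psi^{(1)}_t\|_{Lip}\le\|\overleftarrow\Psi^{(0)}_t\|_{Lip}.
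\end{aligned}\tag{2}
$$
Maximizing each column over $t$ and both directions then gives
$$L_\theta\le L^{(1)}_\theta\le L^{(0)}_\theta.\tag{3}$$

The original argument composes a random map with a 1-Lipschitz transport onto a log-concave perturbation of the kernel. It has two gaps.

1. The theorem of Caffarelli (2000) concerns a Gaussian source and does not extend to all log-concave sources. The exponential law of rate $1/2$ is a log-concave perturbation of that of rate $1$, yet it has four times the variance.
2. Even for a Gaussian source, the transport depends on the input $x$. The argument does not control this dependence.

## 3 Method

We view the kernels as exponential families. Call $w:\mathbb R\to[0,\infty)$ a *weight* if $\{w>0\}$ is an interval of positive length and $\int e^{az}w(z)\,dz<\infty$ for all real $a$. Its *tilts* are the probability densities $p_a(z)\propto e^{az}w(z)$. Define
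$$V(w)=\sup_{a\in\mathbb R}\operatorname{Var}(p_a).$$
The first two derivatives of $a\mapsto\log\int e^{az}w(z)\,dz$ are the mean and variance of $p_a$.

A Gaussian transition factors as
$$\mathcal N(z\mid\phi x+b,\sigma^2)=w(z)\exp\!\big(cx(z-b)-c^2\sigma^2x^2/2\big),\tag{4}$$
where $c=\phi/\sigma^2$ and $w=\mathcal N(\cdot\mid b,\sigma^2)$. The three forward kernels at $x$ are therefore the tilts of $w$, $wg_t$ and $wg_t\beta_t$ with parameter $cx$.

## 4 Error Analysis

This section states the corrected bound (Theorem 1) and then examines how far its hypotheses can be relaxed (Theorem 2). Complete proofs are collected in Appendix A.

### 4.1 Kernel Bound for Scalar Gaussian Latent Processes

**Theorem 1 (Lipschitz Kernel Bound, Corrected).** *Let $d=1$ and $X_t=\phi X_{t-1}+\varepsilon_t$, where $X_0$ and the $\varepsilon_t$ are independent nondegenerate Gaussian variables. If every $g_t$ is log-concave, then (2) and (3) hold.*

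The chain need not be stationary, and the likelihoods need not be smooth or positive.

The proof uses two facts. The kernel $x\mapsto p_{cx}$ has Lipschitz constant exactly $|c|V(w)$, and multiplying $w$ by a log-concave function cannot increase $V(w)$. For the second fact we compare tilts with the same *mean*, rather than the same parameter. Because $V$ is a supremum over all parameters, this change costs nothing.

### 4.2 Limits of the Kernel Bound

**Counterexample.** Let $d=2$ and $X_t=\frac12X_{t-1}+\varepsilon_t$, with
$$\varepsilon_t\sim\mathcal N(0,Q),\qquad X_0\sim\mathcal N(0,\tfrac43Q),\qquad Q=\begin{pmatrix}1&6\\6&37\end{pmatrix}.$$
Let $Y_t$ be the first coordinate of $X_t$ plus standard normal noise. This model is log-concave, and its latent chain is stationary and reversible. Both prior kernels are $\mathcal N(x/2,Q)$, so $L_\theta^{(0)}=1/2$.

By Gaussian conditioning, $\overrightarrow\Psi_T=\overrightarrow\Psi_T^{(1)}$ has mean
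$$\frac x2+\frac12\binom16\Big(y_T-\frac{x_1}2\Big).$$
Increasing $x_1$ by one moves this mean by $(1/4,-3/2)$. By (1), $L_\theta>3/2$ for every data set. Thus even the weakest conclusion, $L_\theta\le L_\theta^{(0)}$, fails.

The next result shows that other noise distributions do not rescue the statement.

**Theorem 2 (Necessity of the Hypotheses).** *Let $X_t=\phi X_{t-1}+\varepsilon_t$ in $\mathbb R^d$, with $\phi\in\mathbb R\setminus\{0\}$. Let $X_0$ and the i.i.d. noise variables be independent, with log-concave densities. Suppose (2) holds for all $T\le3$, all log-concave emission densities and all data. Then $d=1$, and both $\varepsilon_t$ and $X_0$ are Gaussian.*

Every jointly log-concave transition density on $\mathbb R$ has this additive form (Appendix A.3), and all constants in (2) vanish when $\phi=0$. Theorems 1 and 2 therefore settle the scalar case. One part of (2) does hold for every scalar model.

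**Proposition 1 (Forward Prior Bound).** *In a scalar log-concave SSM, both $\|\overrightarrow\Psi_t\|_{Lip}$ and $\|\overrightarrow\Psi_t^{(1)}\|_{Lip}$ are at most $\|\overrightarrow\Psi_t^{(0)}\|_{Lip}$.*

## 5 Models

Aicher et al. (2023) derive rates for two models. Both have a stationary scalar Gaussian latent process, with forward and backward prior kernels $\mathcal N(\phi x,\sigma^2)$.

### 5.1 Linear Gaussian SSM

Here $g_t(z)=\mathcal N(y_t\mid z,\tau^2)$, and every tilt of $wg_t$ has variance $\sigma^2\tau^2/(\sigma^2+\tau^2)$. By Theorem 1, each smoothing kernel with $t\ge1$ has Lipschitz constant at most
$$|\phi|\,\frac{\tau^2}{\sigma^2+\tau^2}.$$
This is the rate in their appendix; their Section 5.1 interchanges $\sigma$ and $\tau$. The backward kernel into the unobserved state $X_0$ has constant $|\phi|$.

### 5.2 Stochastic Volatility Model

Up to a constant, $\log g_t(z)=-z/2-y_t^2e^{-z}/(2\tau^2)$, which is concave. Theorem 1 gives $L_\theta\le|\phi|$, as they state.

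## 6 Discussion

For scalar Gaussian latent processes, the Lipschitz Kernel Bound reduces to comparing two densities that cross twice. Outside this class, log-concavity alone does not imply it.

Theorem 2 concerns validity for all log-concave emissions, so particular multivariate or non-Gaussian models may still satisfy (2). We have not classified autoregressions with general matrix coefficients. Failure of a one-step Euclidean bound also does not mean that buffering fails, since contraction may hold in another norm or over several steps.

## References

- Aicher, C., Ma, Y.-A., Foti, N. J. and Fox, E. B. (2019). Stochastic gradient MCMC for state space models. *SIAM J. Math. Data Sci.* 1(3). arXiv:1810.09098.
- Aicher, C., Putcha, S., Nemeth, C., Fearnhead, P. and Fox, E. B. (2023). Stochastic gradient MCMC for nonlinear state space models. *Bayesian Analysis*, doi:10.1214/23-BA1395. Numbering follows arXiv:1901.10568.
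- Bizeul, P. (2023). On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997.
- Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.
- Chan, J. C. C. (2026). Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619.
- Dolera, E. and Mainini, E. (2023). Lipschitz continuity of probability kernels in the optimal transport framework. *Ann. Inst. H. Poincaré Probab. Statist.* 59. arXiv:2010.08380.
- Dubuc, S. (1977). Critères de convexité et inégalités intégrales. *Ann. Inst. Fourier* 27, 135–165.
- Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 272–279.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.
- Kook, Y. and Vempala, S. S. (2025). Zeroth-order logconcave sampling. arXiv:2507.18021.
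- Ley, C., Reinert, G. and Swan, Y. (2017). Distances between nested densities and a measure of the impact of the prior in Bayesian statistics. *Ann. Appl. Probab.* 27. arXiv:1510.05826.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.
- Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* 135. arXiv:1708.01582.
- Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 619–633.
- Yu, Y. (2010). Relative log-concavity and a pair of triangle inequalities. *Bernoulli* 16, 459–470.

# Appendix

Section A.1 contains the entire proof of the corrected bound. Sections A.2 and A.3 concern only its scope.

## A Error Analysis Proofs

### A.1 Proof of Theorem 1

**Lemma A.1.** *If $w$ is a weight with $V(w)<\infty$, the kernel $x\mapsto p_{cx}$ has Lipschitz constant $|c|V(w)$.*

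*Proof.* For $Z\sim p_a$ we have $\partial_a\Pr(Z>z)=\operatorname{Cov}(\mathbf 1_{Z>z},Z)\ge0$. The quantiles of $p_a$ are therefore nondecreasing in $a$, so equality holds in (1). The mean of $p_{cx}$ has derivative $c\operatorname{Var}(p_{cx})$ in $x$. ∎

**Lemma A.2.** *Let $w$ and $w\ell$ be weights, with $\ell$ log-concave. For each tilt $q$ of $w\ell$ there is a tilt $p$ of $w$ such that either $q=p$ a.e. or $\operatorname{Var}(q)<\operatorname{Var}(p)$. In particular, $V(w\ell)\le V(w)$.*

*Proof.* Let $\mu$ be the mean of $q$. Since $w$ has mass on both sides of $\mu$, the integral $\int e^{a(z-\mu)}w(z)\,dz$ tends to infinity as $a\to\pm\infty$. At a minimizer its derivative vanishes, so the corresponding tilt $p$ has mean $\mu$. Thus $q-p$ integrates every affine function to zero.

The ratio $q/p$ is log-concave on $\{w>0\}$, so $\{q>p\}$ is an interval. Suppose $q$ and $p$ are not a.e. equal. Having equal masses, they cannot make this interval empty or all of $\mathbb R$. Nor is it a half-line with endpoint $r$, since $(z-r)(q-p)$ would then have one sign and integral zero. It therefore has finite endpoints $r$ and $s$, and
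$$\operatorname{Var}(q)-\operatorname{Var}(p)=\int(z-r)(z-s)\big(q(z)-p(z)\big)\,dz<0.\qquad∎$$

*Proof of Theorem 1.* We argue by downward induction on $t$, starting from $\beta_T=1$. Suppose $\beta_t$ is positive and log-concave, and take $w$ and $c$ from (4). A log-concave function on $\mathbb R$ grows at most exponentially, so $wg_t$ and $wg_t\beta_t$ are weights. Lemma A.2 gives
$$V(wg_t\beta_t)\le V(wg_t)\le V(w)=\sigma^2.\tag{5}$$
Multiplying by $|c|$ and applying Lemma A.1 yields the first line of (2).

To continue the induction, use (4) to write
$$\log\beta_{t-1}(x)=\log\int e^{cxz}(wg_t\beta_t)(z)\,dz-cbx-\tfrac12c^2\sigma^2x^2 .$$
The second derivative is at most $c^2\big(V(wg_t\beta_t)-\sigma^2\big)$, which is nonpositive by (5). Hence $\beta_{t-1}$ is positive and log-concave.

This argument allows $\phi$, $b$ and $\sigma$ to depend on $t$. The reversed sequence $X_T,\dots,X_0$ is again a nondegenerate Gaussian Markov chain, so its transitions also have the form (4). Applying the argument to that chain gives the second line of (2). Taking maxima gives (3). ∎

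The link between $(\log\beta_{t-1})''$ and a variance is well known. Chan (2026), for example, uses it in the opposite direction, deducing a variance bound from Prékopa's theorem.

### A.2 Proof of Theorem 2

We need the standard likelihood ratio property of log-concave shifts.

**Lemma A.3.** *Let $f$ be log-concave on $\mathbb R$ and let $k\ge0$. Wherever it is defined, the density proportional to $k(z)f(z-m)$ has quantiles nondecreasing in $m$.*

*Proof.* For $m<m'$ and $z<z'$, log-concavity gives
$$f(z-m)f(z'-m')\ge f(z-m')f(z'-m).$$
Multiply by $k(z)k(z')$ and integrate over $z\le v<z'$. The distribution functions at $v$ then satisfy $F_m(1-F_{m'})\ge F_{m'}(1-F_m)$, that is, $F_m\ge F_{m'}$. ∎

*Proof of Theorem 2.* We may prescribe $g_1,\dots,g_T$, up to constants, as any log-concave functions with finite positive integrals. Indeed, let an observation be a pair $(j,r)$ with density $g_j(x-r)/(T\int g_j)$, and take $y_t=(t,0)$.

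Let $f$ be the noise density and $\Lambda(a)=\log\mathbb Ee^{a\cdot\varepsilon}$. Log-concave densities are bounded and have exponential tails, so $\Lambda$ is finite and smooth near $0$. If its Hessian is constant there, the noise is Gaussian.

**(I) If $d\ge2$, the noise is an isotropic Gaussian.** Take
$$g_1(z)=\exp(a\cdot z-\lambda z^\top Hz/2),$$
with $a$ small, $\lambda>0$ and $H\succ0$. Under $\overrightarrow\Psi_1^{(1)}(x,\cdot)$, the noise has density proportional to $f(v)g_1(v)e^{-\lambda\phi x^\top Hv}$. Let $\Sigma_\lambda$ be its covariance at $x=0$. The mean of the kernel then has Jacobian $\phi(I-\lambda\Sigma_\lambda H)$ at $x=0$.

By (1) and (2), this matrix has norm at most $|\phi|$, so $u^\top\Sigma_\lambda Hu\ge0$ for all $u$. Let $\lambda\to0$ and then $H\to kk^\top$. With $\Sigma=\nabla^2\Lambda(a)$, we obtain
$$(k\cdot\Sigma u)(k\cdot u)\ge0\qquad\text{for all }k,u.$$
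This forces $\Sigma u$ to be parallel to $u$ for every $u$, so $\nabla^2\Lambda(a)=s(a)I$ for a scalar function $s$. For $i\ne j$ we have $\partial_js=\partial_j\partial_i^2\Lambda=\partial_i(\partial_i\partial_j\Lambda)=0$. Hence $s$ is constant.

**(II) The dimension is one.** In higher dimensions a Gaussian factor can increase a variance, a phenomenon studied by Bizeul (2023) and Kook and Vempala (2025). We use this effect on a cube.

Suppose $d\ge2$. By (I), we may rescale so that $\varepsilon\sim\mathcal N(b,I)$. Let $K(g)$ be the Lipschitz constant of the kernel sending $a\in\mathbb R^d$ to the density proportional to $e^{a\cdot z-|z|^2/2}g(z)$.

With $T=2$ and $g_2=\mathcal N(\cdot\mid b,R)$, we have $\beta_1(z)\propto e^{-z^\top Hz/2}$, where $H=\phi^2(I+R)^{-1}$. The first inequality in (2) gives
$$K\big(ge^{-z^\top Hz/2}\big)\le K(g)\tag{6}$$
for every admissible likelihood $g$ and all $0\prec H\prec\phi^2I$. Applying this $n$ times with $H/n$ extends (6) to every $H\succ0$. Now let $g$ be the indicator of $[-h,h]^d$.

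*Upper bound.* The coordinates are independent, each with a density proportional to $\rho(z)=e^{az-z^2/2}$ on $[-h,h]$, for a scalar $a$. By implicit differentiation, the quantile located at $z$ has derivative in $a$ equal to
$$\frac{\iint_{v<z<v'}(v'-v)\rho(v)\rho(v')\,dv\,dv'}{\rho(z)\int\rho}.$$
This is at most $e^{h^2}$ times the same expression for $\rho(z)=e^{az}$. For the latter density, the $u$-quantile is
$$\frac{\kappa(a)}a=\int_0^1\kappa'(sa)\,ds,\qquad \kappa(a)=\log\big((1-u)e^{-ah}+ue^{ah}\big).$$
Since $0\le\kappa''\le h^2$, its derivative lies in $[0,h^2/2]$. The coordinatewise quantile map therefore gives $K(g)\le e^{h^2}h^2/2$.

*Lower bound.* Put $\mathbf e=(1,\dots,1)/\sqrt d$ and $H=I+n(I-\mathbf e\mathbf e^\top)$. The Jacobian of the mean in $a$ is the covariance matrix. By (1), the left side of (6) is at least the variance of $\mathbf e\cdot Z$ at $a=0$. As $n\to\infty$, the density of $\mathbf e\cdot Z$ converges to the one proportional to $e^{-s^2}$ on $[-h\sqrt d,h\sqrt d]$. Its variance is at least $e^{-dh^2}dh^2/3$.

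Thus $e^{-dh^2}d/3\le e^{h^2}/2$. Letting $h\to0$ contradicts $d\ge2$.

**(III) The scalar noise is Gaussian.** This step is in the spirit of the Kac–Bernstein characterization of the Gaussian by sums and differences.

Take $T=2$ and $g_1(z)=f(-z)$, and put $s=-\phi x$. Under $\overrightarrow\Psi^{(1)}_1(x,\cdot)$, the variable $-X_1$ has density proportional to $f(u)f(s-u)$. By symmetry its mean is $s/2$. Lemma A.3 and the equality case of (1) give $\|\overrightarrow\Psi_1^{(1)}\|_{Lip}=|\phi|/2$.

For small $a$, take $g_2(z)=e^{-az/\phi-\eta z^2}$. As $\eta\downarrow0$, the function $\beta_1(-u)$ increases to a constant multiple of $e^{au}$. Let $\mu_a(s)$ be the mean of the density proportional to $e^{au}f(u)f(s-u)$. By (1), (2) and dominated convergence, $\mu_a$ is $\frac12$-Lipschitz, and so is $\mu_{-a}$.

The substitution $u\mapsto s-u$ gives $\mu_a(s)+\mu_{-a}(s)=s$. Both Lipschitz bounds are therefore equalities, and $2\mu_a(s)-s$ is constant.

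Let $U$ and $U'$ be independent, with densities proportional to $e^{au}f(u)$ and $f(u)$. We have shown that $\mathbb E[U-U'\mid U+U']$ is constant. Hence
$$0=\operatorname{Cov}(U-U',U+U')=\Lambda''(a)-\Lambda''(0),$$
and $\varepsilon\sim\mathcal N(b,\sigma^2)$ for some $b$ and $\sigma>0$.

**(IV) The initial law is Gaussian.** Take $T=3$ and $c=\phi/\sigma^2$. For $t=1,2$, let $\pi_t$ be the prior density of $X_t$, and set $w_t(z)=\pi_t(z)e^{-(\phi z+b)^2/(2\sigma^2)}$. Then $\overleftarrow\Psi_t^{(0)}(x,\cdot)$ is the tilt of $w_t$ with parameter $cx$.

Take $g_1(z)=e^{az-\eta z^2}$, with $a\in\mathbb R$ and $\eta>0$. The function $r(z)=\mathbb E[g_1(X_1)\mid X_2=z]$ is smooth and positive. We claim that it is log-concave.

Otherwise $(\log r)''>0$ on a compact interval $J$ of positive length, and we take $g_2=\mathbf 1_J$. The backward filtered and smoothing kernels at $t=2$ then have weights $w=w_2\mathbf 1_J$ and $wr$. The supremum $V(w)$ is attained, because the variance is continuous in the tilt parameter and tends to zero at $\pm\infty$. Apply Lemma A.2 to the weight $wr$, the factor $\ell=\mathbf 1_J/r$ and a maximizing tilt of $w$. Since $\log r$ is not affine on $J$, we get $V(w)<V(wr)$. By Lemma A.1 this contradicts (2), which proves the claim.

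Let $M(s)=\log\int e^{sz}w_1(z)\,dz$. Letting $\eta\downarrow0$ shows that $z\mapsto M(cz+a)-M(cz)$ is concave. Thus $M''(s+a)\le M''(s)$ for all $s$ and $a$, so $M''$ is constant. Hence $w_1$ is proportional to a Gaussian density, and $\pi_1$ is Gaussian. Dividing characteristic functions in $X_1=\phi X_0+\varepsilon_1$ shows that $X_0$ is Gaussian. ∎

### A.3 Proof of Proposition 1

Only this section uses the theorem of Prékopa (1973): if $F(x,z)$ is jointly log-concave, then $x\mapsto\int F(x,z)\,dz$ is log-concave.

We first check that a jointly log-concave transition density on $\mathbb R$ is additive. This is a case of the equality analysis of Dubuc (1977). The function
$$M(x,a)=\log\int e^{az}p(z\mid x)\,dz$$
is concave in $x$ and exceeds $-\infty$. For small $a$ it is finite at $x=0$, and hence at every $x$ by concavity. Letting $a\to0$ from each side in $M(x,a)/a$ shows that the conditional mean $\mu(x)$ is both concave and convex, so $\mu(x)=\phi x+b$.

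Now $M(x,a)-a\mu(x)$ is concave on $\mathbb R$ and, by Jensen's inequality, nonnegative. It is therefore constant in $x$. Thus $X_t-\phi X_{t-1}$ has a log-concave density $f$ that does not depend on $X_{t-1}$.

*Proof of Proposition 1.* The argument is the monotonicity property of Efron (1965). Put $m=\phi x$. Under either kernel, the output $Z$ has density proportional to $\ell(z)f(z-m)$, where $\ell$ is $g_t$ or $g_t\beta_t$. By Prékopa's theorem, $\ell$ is log-concave. The variable $m-Z$ has density proportional to $f(-v)\ell(m-v)$.

By Lemma A.3, the quantiles of both $Z$ and $m-Z$ are nondecreasing in $m$. Each quantile of $Z$ is therefore 1-Lipschitz in $m$. The quantile map has constant at most $|\phi|=\|\overrightarrow\Psi_t^{(0)}\|_{Lip}$. ∎
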